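# Error Amplification by Perturbation Guidance in Privacy Preserving Association Rule Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scheme of Zhang, Wang and Zhao, each data provider projects its transaction onto $k$ eigenvectors sent by the data miner and rounds the result. The miner computes these eigenvectors from earlier rounded reports, so errors feed back into the scheme. We ask how far they can grow, assuming independent, identically distributed transactions, a large unperturbed initial batch, and no added noise. A small $(k+1)$th eigenvalue does not ensure accuracy: already for $k=1$, an item held by everyone can almost vanish from the reports. The sum of the discarded eigenvalues does ensure accuracy when the $k$th eigenvalue exceeds it by a factor depending only on $k$ and the rounding threshold. The long-run support error is then at most $2^{O(k^2\log 2k)}$ times this sum, for any number of items. For every rounding threshold other than $1/2$, a factor $2^{\Omega(k^2)}$ is necessary.

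## 1 Introduction

This paper concerns the accuracy of privacy preserving association rule mining with one data miner and many data providers. In randomization schemes [1, 2], every provider applies the same perturbation. Zhang, Wang and Zhao [3] proposed that the miner guide the perturbation by sending out leading eigenvectors. They regard this guidance as an estimate of the eigenvectors of the true data, and state their accuracy bound in terms of the true spectrum. However, the guidance is computed from reports that were themselves shaped by earlier guidance. To our knowledge, this feedback has not been analyzed.

Stability results for other learning systems with feedback fall broadly into two classes. The first relies on a lasting share of clean data. Taori and Hashimoto [4] bound the amplification of bias by the reciprocal of that share, and Bertrand et al. [5] prove local stability when it is large enough. The second relies on a regular update. Perdomo et al. [6] assume a strongly convex loss and a weak Lipschitz response of the data. Gerstgrasser et al. [7] show, for linear regression, that accumulating all past data limits the amplification to $\pi^2/6$.

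The scheme of [3] also accumulates its data. But its clean share tends to zero, and its rounding is biased and discontinuous, so these results do not apply. Under the assumptions in the abstract, we prove the following.

- The feedback can erase an item of support one from almost all reports, although $k=1$ and the second eigenvalue is arbitrarily small (Theorem 1).
- Let $\tau_k$ be the sum of the discarded eigenvalues. There is a factor $\Gamma=(2k)^{O(k^2)}$ such that, if the $k$th eigenvalue is positive and at least $\Gamma\tau_k$, the long-run support error of every itemset is at most $\Gamma\tau_k$ (Theorem 2).
- Unless the rounding threshold is $1/2$, the error can reach $2^{\Omega(k^2)}\tau_k$, however large the ratio of the $k$th eigenvalue to $\tau_k$ is (Theorem 3). With the true eigenvectors it would be $O(\tau_k)$.

Sect. 2 gives the models and the three theorems, and proves the first. Sect. 3 proves the upper bound. Sect. 4 designs an error amplifier, and Sect. 5 implements it with transactions. Sect. 6 lists what remains open.

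## 2 Approaches

We first describe the data and the scheme. We then review the analysis that ignores feedback, show where it fails, and state the bounds that replace it.

### 2.1 Model of Data and Transactions

Transactions $t_1,t_2,\ldots$ are independent column vectors drawn from a distribution $\mathcal D$ on $\{0,1\}^n$. We identify a vector with its set of items. For a generic transaction $t$, a subscript denotes a coordinate. A prime denotes the transpose, $e_i$ is a unit vector, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $A=\mathbb E[tt']$, and put
$$\tau_k=\lambda_{k+1}+\cdots+\lambda_n .$$
This is the least mean squared distance from $t$ to a $k$-dimensional subspace.

### 2.2 Model of the Scheme

Fix a threshold $\theta\in(0,1)$, written $1-\rho_{\rm t}$ in [3], and let $\theta_0=\min(\theta,1-\theta)$. For an orthogonal projection $P$, the report $R_P(t)$ contains item $i$ exactly when $(Pt)_i\ge\theta$. Thus
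$$R_P(t)_i\ne t_i\quad\Longrightarrow\quad |(t-Pt)_i|\ge\theta_0. \tag{1}$$

The first $m_0$ providers form the *seed* and report $r_s=t_s$, as [3] permits. For $m\ge m_0$, let $P_m$ project onto $k$ leading eigenvectors of
$$A_m^*=\frac1m\sum_{s\le m}r_sr_s',$$
and let $r_{m+1}=R_{P_m}(t_{m+1})$. As in the experiments of [3], no random noise is added.

**Definition 1.** *The error $\gamma_m$ is the largest absolute difference, over all itemsets, between the support in $t_1,\ldots,t_m$ and the support in $r_1,\ldots,r_m$.*

This bounds the errors on false drops and false positives defined in [3], for every minimum support.

### 2.3 Open-Loop Approach

Suppose that every provider received the leading eigenvectors of $A$ itself. By (1) and Markov's inequality,
$$\Pr\{R_P(t)_i\ne t_i\}\le\lambda_{k+1}/\theta_0^2,\qquad \mathbb E\|R_P(t)-t\|^2\le\tau_k/\theta_0^2. \tag{2}$$
The first bound controls single items. The second controls all itemsets at once.

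Theorem 1 of [3] states a bound for all itemset sizes in terms of the $(k+1)$th eigenvalue alone. Some restriction on the size is needed. If each transaction omits one uniformly random item and $k=1$, then $\lambda_2=1/n$. For large $n$, every report is nevertheless the full itemset, whose true support is zero.

### 2.4 Problems of the Open-Loop Approach

With feedback, the first bound in (2) fails completely.

**Theorem 1.** *Let $k=1$. For every $\theta$ and $\epsilon>0$, there is a distribution with $\lambda_2\le\epsilon$ and $\lambda_1\ge1/\epsilon$ in which some item has support one and the following holds. With probability tending to one as $m_0\to\infty$, the reported support of that item converges to a limit of at most $\epsilon$.*

*Proof.* Take a rational $0<\delta<\min(\epsilon,\theta_0)/4$, let $w=\delta^3$, and take $N$ large with $\delta N$ an integer. The items are $0,\ldots,N$. With probability $w$, the transaction is the all-ones vector $u$. Otherwise it is *ordinary*: it contains item $0$ and a uniformly random set of $\delta N$ other items.

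Ordinary transactions have mean $\mu=(1,\delta,\ldots,\delta)'$ and covariance $C$ with $\|C\|\le\delta$. A unit vector $x\perp\mu$ has $|u'x|\le1/\delta$. Hence $\lambda_2\le w/\delta^2+\delta=2\delta$, while $\lambda_1\ge wN$.

Consider the matrices
$$B=wuu'+\alpha(\mu\mu'+C)+\phi e_0e_0',\qquad \alpha,\phi\ge0,\quad w+\alpha+\phi\le1.$$
The largest eigenvalue $\lambda$ is at least $wN$. The second is at most $2$, as we see by testing vectors whose last $N$ coordinates sum to zero. So the leading unit eigenvector has the form $(p,q,\ldots,q)'$. We have $p\ge q\ge0$ because row $0$ of $B$ dominates the other rows. Also $p^2\le B_{00}/\lambda\le1/(wN)$. For large $N$ this gives three facts.

- Every coordinate of the projection of $u$ is at least $Nq^2=1-p^2>\theta$.
- On items $1,\ldots,N$, the projection of an ordinary transaction equals $q(p+\delta Nq)\le p^2+\delta<\theta$.
- If $\alpha=0$, then $p=q\lambda/(\lambda-\phi)\le2q$. On item $0$, that projection is then at most $p^2+2\delta<\theta$.

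The margins and the spectral gap are uniform. These inequalities against $\theta$ therefore persist within some distance $\xi>0$ of the matrices concerned.

With probability tending to one, the ordinary seed transactions have second moment as close as we wish to $\mu\mu'+C$, and the fraction of full transactions stays as close as we wish to $w$ for all $m\ge m_0$. By induction, $A_m^*$ then stays within $\xi/2$ of some $B$ with $\alpha=O(m_0/m)$. Indeed, the first two facts show that full transactions are reported exactly and that ordinary ones after the seed are reported as $\{0\}$ or $\emptyset$.

Since $\alpha\to0$, the third fact eventually applies. All later ordinary reports are empty, and the reported support of item $0$ tends to $w$. ∎

### 2.5 Our Approach

The second bound in (2) survives when the spectrum has a gap, at a price that depends only on $k$ and $\theta$.

**Theorem 2.** *For every $\theta$ there is a constant $c$ with the following property. Put $\Gamma=(2k)^{ck^2}$, and suppose that $\lambda_k>0$ and $\lambda_k\ge\Gamma\tau_k$. Let $0<\zeta<1$, $\xi=\min(1,\lambda_k)/(cn^{3/2})$, and $m_0\ge c\,\xi^{-2}\log(n/(\xi\zeta))$. Then, with probability at least $1-\zeta$,*
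$$\sup_{m\ge m_0}\mathbb E_{t\sim\mathcal D}\|R_{P_m}(t)-t\|^2\le\Gamma\tau_k\qquad\text{and}\qquad\limsup_{m\to\infty}\gamma_m\le\Gamma\tau_k .$$

For $k=1$, an $O(\tau_1)$ bound needs no gap. If $\lambda_1<\Gamma\tau_1$, then (1) bounds the expected error under any projection by $(1+\Gamma)\tau_1/\theta_0^2$.

**Theorem 3.** *For every $\theta\ne1/2$ there is $c'>0$ with the following property. For every sufficiently large $k$ and every $\Gamma'>0$, there is a distribution with $\lambda_k\ge\Gamma'\tau_k>0$ such that, with probability tending to one as $m_0\to\infty$,*
$$\liminf_{m\to\infty}\gamma_m\ge2^{c'k^2}\tau_k .$$
*This error already occurs in the support of a single item.*

A wrong report can sustain itself, so we do not look for a contraction. For Theorem 2, we give each item an error budget at a scale that errors cannot cross. For Theorem 3, we build an odometer. Errors climb through $\Theta(k)$ groups of items, carry into a much more frequent type of transaction, and climb through the same groups again.

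## 3 Error Budgets and Related Components

We prove Theorem 2 in this section, using two known results.

- **Row selection** [8]. Every real matrix has $k$ rows whose span approximates it with squared Frobenius error at most $k+1$ times that of its best rank-$k$ approximation.
- **Subspace perturbation** (Davis–Kahan and Wedin; see [9]). Suppose the $k$th and $(k+1)$th singular values of a matrix differ by $g>0$. A perturbation of norm $x\le g/4$ changes the projections onto its $k$ leading left and right singular vectors by $O(x/g)$.

### 3.1 Projections with Boolean Generators

Let $\mu$ be a positive weight on a finite set $X$. Consider a $k$-dimensional subspace of $L^2(\mu)$ spanned by $0/1$-valued functions. Its orthogonal projection sends $f$ to $x\mapsto\sum_y\Phi(x,y)f(y)\mu(y)$ for a symmetric kernel $\Phi$. The *leverage* $\ell(x)=\Phi(x,x)$ satisfies $\sum_x\ell(x)\mu(x)=k$.

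Put
$$\kappa=k^{k/2},\qquad \Lambda=C_0k^2\kappa^2/\theta_0^2,\qquad G=\Lambda^{7k},$$
where $C_0$ is a large absolute constant.

**Definition 2.** *A cut is a number $u\in2^{\mathbb Z}$ with $\mu\{\ell>u\}\le1/(\Lambda^2u)$.*

Part (a) below is a form of the classical weight-independent bounds for least squares [10, 11]. Separating scales at large gaps is also the idea of layered least squares [12].

**Lemma 1.** *(a) $|\Phi(x,y)|\le\kappa\min(\ell(x),\ell(y))$. (b) Every interval $[a,Ga]$ with $a>0$ contains a cut.*

*Proof.* (a) Let $f(x)\in\{0,1\}^k$ list the values of a Boolean basis, and let $M=\sum_x\mu(x)f(x)f(x)'$. Then $\Phi(x,y)=f(x)'M^{-1}f(y)$. The Cauchy–Binet formula gives
$$\det M\cdot\Phi(x,y)=\sum_{S\subseteq X,\ |S|=k-1}d_S(x)d_S(y)\prod_{z\in S}\mu(z),$$
where $d_S(x)$ is the determinant with columns $f(x)$ and $f(z)$, $z\in S$. These determinants are integers, bounded by $\kappa$ by Hadamard's inequality. Hence $|d_S(x)d_S(y)|\le\kappa d_S(y)^2$, so $|\Phi(x,y)|\le\kappa\ell(y)$. Symmetry gives the other bound.

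(b) If $u\in2^{\mathbb Z}$ is not a cut, Markov's inequality shows that some leverage lies in $(u,k\Lambda^2u]$. The interval $[a,Ga]$ contains $k+1$ powers of two with successive ratios at least $\Lambda^5$. If none is a cut, we obtain $k+1$ points whose leverages differ pairwise by factors of at least $\Lambda^2$.

On these points, the matrix $\Phi(x,y)/\sqrt{\ell(x)\ell(y)}$ has unit diagonal. By (a), its other entries are at most $\kappa/\Lambda\le1/(2k)$ in absolute value. It is therefore nonsingular, although $\Phi$ has rank $k$. ∎

### 3.2 Linearization of the Guidance

Fix $\tau>0$ with $\tau_k\le\tau\le\lambda_k/\Gamma$, and put $\nu=2(k+1)\tau$.

A *coupling* is a random pair $(t,r)$ of Boolean vectors with $t\sim\mathcal D$. Define operators from $\mathbb R^n$ to its $L^2$ space by $Te_i=t_i$ and $\hat Te_i=r_i$. Let $D=\hat T-T$, so that $\|De_i\|^2=\Pr\{r_i\ne t_i\}$.

Apply row selection to the matrix with rows $\sqrt{\mathcal D(t)}\,t'$ and to its transpose. We obtain a projection $Q$ onto the span of $k$ transactions and a projection $\Pi$ onto the span of $k$ of the functions $t_i$. With $L=\Pi TQ$ and $E=T-L$,
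$$\|E\|_F^2=\|(I-\Pi)T\|_F^2+\|\Pi T(I-Q)\|_F^2\le\nu .$$
Since $\nu<\lambda_k$, the operator $L$ has rank $k$, and both spans have dimension $k$. These choices do not depend on the coupling. Put
$$q_i=Q_{ii},\qquad s_i=\|Ee_i\|^2+\nu q_i+\nu/n .$$
Then $\nu\le\sum_is_i\le(k+2)\nu$.

**Lemma 2.** *Suppose $b_i\ge\max(s_i,\|De_i\|^2)$ for all $i$. Put $\beta=\sum_ib_i$, and suppose that $\eta=\sqrt{\beta/\lambda_k}$ is below a small absolute constant. Then the $k$th eigenvalue gap of $\mathbb E[rr']$ is at least $\lambda_k/2$, and its leading rank-$k$ projection $P$ satisfies*
$$\|T(I-P)e_i+\Pi D(I-Q)e_i\|^2=O(s_i+\eta^2b_i+\eta^2\beta q_i), \tag{3}$$
*with an absolute implied constant.*

*Proof.* Put $\sigma=\sqrt{\lambda_k}$. The $k$th singular values of $L$ and $\hat T$ are at least $(1-\eta)\sigma$, and $\|\hat T-L\|\le2\eta\sigma$. This gives the gap. It also gives $\|P-Q\|=O(\eta)$ and $\|\hat\Pi-\Pi\|=O(\eta)$, where $\hat\Pi$ is the leading rank-$k$ left singular projection of $\hat T$.

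Let $\tilde\Pi$ be the oblique projection with the range of $\Pi$ and the kernel of $\hat\Pi$. The norm of $\tilde\Pi-\Pi$ is the tangent of the largest angle between the ranges of $\Pi$ and $\hat\Pi$, so it is $O(\eta)$. Since $\tilde\Pi\hat T(I-P)=0$ and $\tilde\Pi L=L$,
$$L(I-P)=-\tilde\Pi(D+E)(I-P). \tag{4}$$

Let $d=\|(Q-P)e_i\|$ and write $Q-P=Q(I-P)-(I-Q)P$. We bound the first term by (4) and the inequality $\|Lx\|\ge(1-\eta)\sigma\|Qx\|$. For the second we use $\|(I-Q)P\|=O(\eta)$. Together they give
$$d=O(\sqrt{b_i}/\sigma+\eta\|Pe_i\|).$$
As $\|Pe_i\|\le\sqrt{q_i}+d$ and $\eta$ is small,
$$d=O(\sqrt{b_i}/\sigma+\eta\sqrt{q_i}),\qquad \|Pe_i\|=O(\sqrt{q_i}+\sqrt{b_i}/\sigma).$$

Finally, (4) implies
$$T(I-P)+\Pi D(I-Q)=(I-\tilde\Pi)E(I-P)-(\tilde\Pi-\Pi)D(I-P)+\Pi D(P-Q).$$
Applied to $e_i$, the first term on the right has norm $O(\sqrt{s_i}+\eta\sqrt{b_i})$. Each of the other two has norm $O(\eta\sqrt{b_i}+\eta\sqrt{\beta q_i})$. ∎

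### 3.3 Computation of the Budgets

Lemma 1 applies to $\Pi$ with weight $\mathcal D$, and we write $\ell(t)$ for that leverage. It also applies to $Q$ with unit weights, where the leverages are the $q_i$.

Call $b$ a *level* if $1/(\Lambda b)$ is a cut for $\Pi$. Every level satisfies
$$\Pr\{\ell(t)>1/(\Lambda b)\}\le b/\Lambda. \tag{5}$$
For $a>0$, let $\operatorname{up}(a)$ be the least level that is at least $a$. For $q_i>0$, let $\hat q_i$ be the least cut for $Q$ that is at least $q_i$. Both operations send zero to zero. By Lemma 1(b), both increase their argument by a factor of at most $G$.

Define the budgets $b_i$ by
$$a_i=\operatorname{up}(\Lambda s_i),\qquad S=\sum_ia_i,\qquad b_i=\max\{a_i,\operatorname{up}(\hat q_iS)\}.$$
Each $b_i$ is a level, and
$$\beta=\sum_ib_i\le(1+kG^2)\,G\Lambda(k+2)\nu=:\Gamma_0\tau,\qquad \Gamma_0=(2k)^{O(k^2)}.$$
Choose $c$ so that $\Gamma\ge\Lambda\Gamma_0^2$. Then $\eta^2\le1/\Lambda$ and $\eta^2\beta\le\nu$, so the right side of (3) is $O(b_i/\Lambda)$.

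**Lemma 3.** *If a coupling has $\Pr\{r_i\ne t_i\}\le b_i$ for all $i$, then the projection $P$ of Lemma 2 has $\Pr\{|(t-Pt)_i|\ge\theta_0/2\}\le b_i$ for all $i$.*

*Proof.* Fix $i$ and a transaction $t$ with $\ell(t)\le1/(\Lambda b_i)$. Let $f_j=(\Pi De_j)(t)$. Since $De_j$ takes values in $\{0,\pm1\}$, Lemma 1(a) gives
$$|f_j|\le\kappa\min(\ell(t)b_j,\,k).$$
The value of $\Pi D(I-Q)e_i$ at $t$ is $f_i-\sum_jQ_{ji}f_j$, and $|f_i|\le\kappa/\Lambda$. The sum vanishes if $q_i=0$. Otherwise we split it in two.

The indices with $\hat q_j\le\hat q_i$ satisfy
$$\sum q_jb_j\le\hat q_iS+k\operatorname{up}(\hat q_iS)\le(k+1)b_i .$$
Since $|Q_{ji}|\le\kappa q_j$, they contribute at most $\kappa^2(k+1)/\Lambda$.

The remaining indices have $q_j>\hat q_i$, so there are at most $1/(\Lambda^2\hat q_i)$ of them. Since $|Q_{ji}|\le\kappa q_i$, they contribute at most $\kappa^2k/\Lambda^2$.

The total is at most $\theta_0/4$. By (5), and by Markov's inequality applied to (3), the probability in the lemma is at most $b_i/\Lambda+O(b_i/(\Lambda\theta_0^2))$. This is at most $b_i$ when $C_0$ is large. ∎

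*Proof of Theorem 2.* Let $\rho_s$ be the map used by provider $s$. It is the identity in the seed and $R_{P_{s-1}}$ afterwards. Put
$$B_m=\frac1m\sum_{s\le m}\mathbb E_{t\sim\mathcal D}[\rho_s(t)\rho_s(t)'].$$
Each entry of $A_m^*-B_m$ is an average of martingale differences bounded by one. By Azuma's inequality, $\|A_m^*-B_m\|\le n\xi$ for all $m\ge m_0$, except with probability at most $2n^2\sum_{m\ge m_0}e^{-m\xi^2/2}\le\zeta$. We work on this event.

We claim that every $\rho_s$ changes each item $i$ with probability at most $b_i$. This is clear in the seed. Suppose it holds for $s\le m$, where $m\ge m_0$. Apply Lemmas 2 and 3 to the coupling $(t,\rho_s(t))$ with $s$ uniform in $\{1,\ldots,m\}$, whose second moment is $B_m$. Subspace perturbation gives, for every Boolean $t$,
$$\|(P_m-P)t\|=O(n^{3/2}\xi/\lambda_k)<\theta_0/2 .$$
By (1) and Lemma 3, the claim holds for $\rho_{m+1}$.

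Summing the budgets bounds the expected squared error by $\Gamma\tau$. Also, $\gamma_m$ is at most the fraction of $s\le m$ with $r_s\ne t_s$. The strong law for bounded martingale differences thus gives $\limsup\gamma_m\le\Gamma\tau$. Take $\tau=\tau_k$, or let $\tau\to0$ if $\tau_k=0$. ∎

## 4 Analysis on Amplification

We now assume $\theta_0<1/2$, and we reuse the auxiliary symbols of Sect. 3 with new meanings. Equation (3) suggests that errors evolve under one projection on transactions and another on items. In this section we design two projections that amplify errors.

### 4.1 Averaging Networks

A *network* has nodes $j$ with weights $c_j>0$ and scales $\varepsilon_j>0$. Node $j$ is attached to some hubs $i$, with shares $\pi_{ji}>0$ that sum to one and with gains $g_{ji}\ge0$. Given hub values $\xi_i$, put $z_{ji}=g_{ji}\xi_i$. Node $j$ has the following coordinates:

- one *visible* coordinate $\sum_i\pi_{ji}z_{ji}$, of weight $c_j$;
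- for each pair of its hubs $i,l$, one *hidden* coordinate $\varepsilon_j(z_{ji}-z_{jl})$, of weight $c_j\pi_{ji}\pi_{jl}/\varepsilon_j^2$.

These coordinate vectors form the *space* of the network. By the variance identity, their weighted squared norm is $\sum_i\Delta_i\xi_i^2$, where $\Delta_i=\sum_jc_j\pi_{ji}g_{ji}^2$. If a vector $y$ vanishes on the hidden coordinates, its weighted orthogonal projection onto this space therefore has hub values
$$\xi_i=\Delta_i^{-1}\sum_jc_j\pi_{ji}g_{ji}y_j. \tag{6}$$
In particular, the projection matrix is nonnegative between visible coordinates.

Choose an integer $h$ and positive rationals $\alpha>1$, $\varepsilon\le\theta_0/10$ and $\delta\le\varepsilon/2$, in that order, so that
$$(1-\delta)^4\alpha^{-h}\frac{h-1}{2h}-\frac{2\delta}{\varepsilon}>\theta_0+\delta. \tag{7}$$
This is possible because $\theta_0<1/2$. These constants depend only on $\theta$.

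For a large integer $J$, put $M=2^J$ and $g=16M/\delta^2$. Let $K$ be least with $\alpha^K\ge g^2\sum_{j=1}^h\alpha^j$. Then $K>h$ and $K=O(J)$.

**Row Network.** Its nodes $a=0,\ldots,J$ have weights $M^a$, scale $\varepsilon$, and unit gains. Node $a<J$ has share $1-\delta$ at hub $a$ and share $\delta$ at hub $a+1$. Node $J$ is attached only to hub $J$. By (6), its projection $\Pi$ satisfies
$$\Pi(a,a)\ge(1-\delta)^2,\qquad \Pi(a,a-1)\ge\delta/(2M). \tag{8}$$

Since $\Delta_a\ge(1-\delta)M^a$, hidden inputs bounded by $B$ change each hub value, and each visible output, by at most $2\delta B/\varepsilon\le B$. Hence any input bounded by $B$ gives visible outputs bounded by $2B$ and hidden outputs bounded by $4\varepsilon B$.

**Column Network.** Its nodes $j=1,\ldots,K$ have weights $\alpha^j$. The first $h$ nodes are *triggers*. Triggers have scale $\varepsilon/g$, and the other nodes have scale $\varepsilon$.

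Node $j$ has share $(1-\delta)/h$ and gain one at each of the hubs $j,\ldots,j+h-1$. It has share $\delta$ at one further hub $*$. The gain there is $g$ for a trigger, one for node $K$, and zero otherwise.

Nodes at distance $d<h$ share $h-d$ numbered hubs, and $\Delta_*\le2\delta\alpha^K$. By (6), the projection $H$ satisfies
$$\sum_{l<j}H(j,l)\ge(1-\delta)\alpha^{-h}\frac{h-1}{2h}\quad(j>h),\qquad H(j,K)\ge\frac{\delta g}{2}\quad(j\le h). \tag{9}$$

A visible input bounded by one gives hub values bounded by one. Its hidden outputs are thus bounded by $2\varepsilon$, and its visible outputs outside the triggers by one. If the input is supported on the triggers, then $|g\xi_*|\le1$, and all visible outputs are bounded by one.

### 4.2 Propagation of Errors

Consider arrays $y$ whose rows and columns are the coordinates of the two networks. Let $y^0$ be the indicator of the visible cell $(0,K)$, and define
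$$F(y)=(\Pi\otimes H)y+(I\otimes(I-H))y^0. \tag{10}$$

**Definition 3.** *An array $y$ is admissible if:*

- *its entries in visible rows and visible columns lie in $[0,1]$, with $y(0,K)=1$;*
- *its entries in hidden rows and visible trigger columns lie in $[-1,1]$;*
- *it vanishes on all other cells, which we call idle.*

**Lemma 4.** *Let $y$ be admissible. Then $|F(y)|\le6\varepsilon$ on idle cells. Moreover, $F(y)>\theta_0+\delta$ at the visible cell $(a,j)$ in each of these cases:*

1. *$(a,j)=(0,K)$;*
2. *$a\ge1$, $j\le h$, and $y(a-1,K)\ge1-\delta$;*
3. *$a\ge1$, $j>h$, and $y(a,l)\ge1-\delta$ for all $l<j$.*

*Proof.* Apply $H$ to each row, and then $\Pi$ to each column. On a hidden column the two steps give bounds $2\varepsilon$ and $4\varepsilon$, and the last term of (10) adds at most $2\varepsilon$. On a visible column outside the triggers, the first step gives the bound one. The second then gives $4\varepsilon$ on hidden rows. This covers all idle cells.

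At a visible cell, the hidden rows of $y$ contribute at least $-2\delta/\varepsilon$. All other terms of $(\Pi\otimes H)y$ are nonnegative. By (8) and (9), the rest of $F(y)$ is at least the following in the three cases:

1. $(1-\delta)^2H(K,K)+1-H(K,K)\ge(1-\delta)^2$;
2. $\frac{\delta}{2M}\cdot\frac{\delta g}{2}(1-\delta)=4(1-\delta)$;
3. $(1-\delta)^4\alpha^{-h}(h-1)/(2h)$.

Now use (7). ∎

Case 3 is a threshold contagion along a line, where the critical value $1/2$ is familiar [13]. Case 2 is the carry, which restarts the contagion in a row that is $M$ times heavier.

## 5 Implementation

We now build transactions on which the actual scheme, with $k=O(J)$, follows (10).

### 5.1 Boolean Generators

**Lemma 5.** *Consider a homogeneous integer linear system in which the number of variables plus the total bit length of the nonzero coefficients is at most $s$. Let $\mathcal X$ be its solution space, projected onto some of the variables. For every $d\ge3s$, there is a $0/1$ matrix $Z$ with $d$ independent columns as follows. Its rows are the coordinates of $\mathcal X$ and some extra rows, called pins. The vectors in its column space that vanish on the pins are exactly the $(x,0)$ with $x\in\mathcal X$.*

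*Proof.* Replace each variable $x$ by variables $x_i^+,x_i^\circ,x_i^-$, one triple for each required bit position $i\ge0$. Impose
$$x_i^++x_i^-=0,\qquad x_i^\circ+x_i^-=0,\qquad x_i^++x_i^\circ+x_{i+1}^-=0,$$
omitting the last equation at the highest position. These force $x_i^\pm=\pm2^ix_0^+$. By binary expansion, each original equation now says that a sum of distinct variables is zero.

Let $Z$ have a column for each of the at most $3s$ new variables, a pin for each equation, and a row selecting $x_0^+$ for each coordinate of $\mathcal X$. Discard dependent columns. Then add unit columns, each supported on a new pin, until there are $d$. ∎

Give the pins a common weight $W$. As $W\to\infty$, the weighted projection of $(y,0)$ onto the column space of $Z$ tends to $(x,0)$, where $x$ is the projection of $y$ onto $\mathcal X$. Indeed, the projections are bounded, their pin values tend to zero, and every limit point minimizes the distance to $y$ over $\mathcal X$.

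The space of the row network is described by $O(J)$ equations of constant size. The weighted orthogonal complement of the space of the column network is described by one equation per hub, each with $O(1)$ terms. For a numbered hub $i$ that meets no trigger, the coefficients divided by $\alpha^i$ lie in a fixed finite set of rationals. The other $O(1)$ hubs have coefficients of $O(J)$ bits. Lemma 5 thus applies to both spaces with $s=O(J)$.

Given a large $k$, we can therefore take $J=\Theta(k)$ and obtain matrices $Z_1$ and $Z_2$ for these two spaces, with $k$ columns in total. Scale the weights of the column network to integers $c_b$, so that $c_K=2^{O(J)}$. Write $w_a$ for the row weights. The pins of both matrices receive an integer weight $W$.

Let $\Pi_1$ be the weighted projection onto the column space of $Z_1$, and let $I-H_1$ be that for $Z_2$. Define $F_1$ by (10) with $\Pi_1$ and $H_1$. Cells in a pin row or a pin column count as idle, and we extend $F$ by zero there. Fix $W$ so large that, entrywise,
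$$|F_1(y)-F(y)|\le\delta/3\quad\text{for all admissible }y. \tag{11}$$

### 5.2 The Transactions

Let $N$ be large. Each column of $Z_1$ gives $N$ *anchor items*. Each row $b$ of $Z_2$ gives a group of $c_b$ *working items*.

If $\theta<1/2$, put $x^0=0$ and $\omega=1$. If $\theta>1/2$, let $x^0$ be the array that is one on the visible rows and zero elsewhere, and put $\omega=-1$. In both cases $\Pi_1$ fixes each column of $x^0$. In the second case, this follows by setting all hubs of the row network to one.

There are two kinds of transaction types.

- Each row $a$ of $Z_1$ gives a *rare type* of probability $w_a/N$. Its anchor part $u_a$ is that row with each entry repeated $N$ times. Its working part $x_a$ has value $(x^0+\omega y^0)(a,b)$ on group $b$.
- Each column $v$ of $Z_2$ gives a *common type* $(0,v)$. It has no anchors and contains the groups marked by $v$. These types share the remaining probability equally, each receiving $p$.

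Call a history of reports *regular* if the common types and all anchors have been reported correctly, and the working part of each report of rare type $a$ is row $a$ of $x^0+\omega y$ for some admissible $y$. Averaging these rows of $y$ within each type gives an admissible array $\bar y$.

**Lemma 6.** *Let $N$ be large, and let the empirical type frequencies be sufficiently close to the true ones. After any regular history, $P_mt$ is within $\delta/3$, in every coordinate, of the following vector: $t$ itself for a common type, and*
$$\hat t=\bigl(u_a,\ (x^0+\omega F_1(\bar y))(a,\cdot)\bigr)$$
*for rare type $a$.*

*Proof.* Implied constants here may depend on everything except $N$ and the history. First suppose that the frequencies are exact.

Let $\bar r_a$ be the mean working part reported by type $a$. Apply $\Pi_1$ across the types to get $\hat r=\Pi_1\bar r$, and put
$$B_0=\frac1N\sum_aw_a(u_a,\hat r_a)(u_a,\hat r_a)'+p\sum_v(0,v)(0,v)' .$$
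Every anchor column lies in the range of $\Pi_1$. Replacing $\bar r$ by $\hat r$ therefore preserves the moments between anchors and working items. So $A_m^*-B_0$ is supported on the working items and has norm $O(1/N)$. Also, $B_0$ has rank $k$, since the columns of $\hat r$ lie in the column space of $Z_1$.

Let $B_1$ be obtained from $B_0$ by setting $\hat r=0$. It has $k$ nonzero eigenvalues, bounded below independently of $N$, and $\|B_0-B_1\|=O(N^{-1/2})$. Write $Q_0$ and $Q_1$ for the projections onto the ranges of $B_0$ and $B_1$. Subspace perturbation gives
$$\|P_m-Q_0\|=O(1/N),\qquad \|Q_0-Q_1\|=O(N^{-1/2}).$$

A common type lies in the range of $Q_0$, which proves the claim for it. For rare type $a$, we have
$$\hat t=(u_a,\ H_1\hat r_a+(I-H_1)x_a).$$
This vector lies in the range of $Q_0$, because $I-H_1$ projects onto the span of the common types. The difference $t-\hat t=(0,H_1(x_a-\hat r_a))$ is bounded and is annihilated by $Q_1$. As $\|t\|=O(\sqrt N)$, we conclude that $P_mt=\hat t+O(N^{-1/2})$.

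The spectral gap is uniform over regular histories. Once $N$ is fixed, a small change in the frequencies thus changes $P_mt$ by a uniformly small amount. ∎

### 5.3 Growth of the Error

*Proof of Theorem 3.* With probability tending to one as $m_0\to\infty$, the type frequencies satisfy Lemma 6 for all $m\ge m_0$. We work on this event.

The seed is regular, with $y=y^0$. Suppose that the history is regular so far. Items in one group have identical histories, so the next report is constant on groups. By Lemma 6, common types and anchors are reported correctly.

Now combine Lemma 6 with (11) and Lemma 4. An idle cell is reported with $y=0$, since $6\varepsilon+2\delta/3<\theta_0$. A cell covered by one of the three cases of Lemma 4, applied to $\bar y$, is reported with $y=1$. This holds for either sign $\omega$. In particular the cell $(0,K)$ keeps $y=1$, so the history stays regular forever.

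Order the visible cells $(a,j)$ with $a\ge1$ lexicographically. We show by induction that each has $y=1$ in all but finitely many reports of type $a$. If this holds for all earlier cells, their averages $\bar y$ tend to one. Case 2 or case 3 of Lemma 4 then applies to $(a,j)$ from some time on, which completes the induction.

An item of group $K$ is therefore eventually misreported, always in the same direction, by the visible types $1,\ldots,J$. All other types report it correctly. Its support error tends to
$$\sum_{a=1}^JM^a/N\ge2^{J^2}/N .$$

Removing $y^0$ from the definition of the transactions places them in a $k$-dimensional subspace. It changes only $c_K$ items in one type of probability $1/N$. Hence $\tau_k\le c_K/N$, and $\tau_k>0$ by Theorem 2. The limiting error is thus at least $2^{J^2-O(J)}\tau_k$, with $J=\Theta(k)$.

Finally, $\|A-B_1\|=O(N^{-1/2})$, so $\lambda_k$ stays bounded below as $N$ grows. Taking $N$ large gives $\lambda_k\ge\Gamma'\tau_k$. ∎

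## 6 Final Remarks

We have measured the cost of computing the perturbation guidance from perturbed data. For a fixed threshold other than $1/2$, and under the gap condition of Theorem 2, the worst-case ratio of support error to $\tau_k$ is $2^{k^{2+o(1)}}$. Without feedback it is at most a constant. The $(k+1)$th eigenvalue alone does not control the error, even for a single item.

Several questions remain open. The exponents in Theorems 2 and 3 differ by a factor of $\log k$. For $k\ge2$, we do not know whether the amplification is bounded without a gap. At $\theta=1/2$, Theorem 2 applies but our amplifier does not, so that threshold may be much safer than those near $1/4$ and $3/4$ suggested in [3]. Theorem 3 concerns a ratio, and the absolute error in its example is small. We have also not treated the random-noise step of [3].

## References

1. A. Evfimievski, R. Srikant, R. Agrawal, and J. Gehrke, "Privacy preserving mining of association rules," in *Proc. ACM SIGKDD*, 2002, pp. 217–228.
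2. S. J. Rizvi and J. R. Haritsa, "Maintaining data privacy in association rule mining," in *Proc. VLDB*, 2002, pp. 682–693.
3. N. Zhang, S. Wang, and W. Zhao, "A new scheme on privacy preserving association rule mining," in *Proc. PKDD*, LNAI 3202, 2004, pp. 484–495.
4. R. Taori and T. B. Hashimoto, "Data feedback loops: Model-driven amplification of dataset biases," in *Proc. ICML*, 2023.
5. Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel, "On the stability of iterative retraining of generative models on their own data," in *Proc. ICLR*, 2024.
6. J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," in *Proc. ICML*, 2020.
7. M. Gerstgrasser et al., "Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data," arXiv:2404.01413, 2024.
8. A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, pp. 225–247, 2006.
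9. G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*. Academic Press, 1990.
10. G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and its Applications*, vol. 112, pp. 189–193, 1989.
11. A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra and its Applications*, vol. 139, pp. 165–170, 1990.
12. S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming*, vol. 74, pp. 79–120, 1996.
13. S. Morris, "Contagion," *Review of Economic Studies*, vol. 67, pp. 57–78, 2000.
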